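# Minimal Actuator Placement in Smoothed Systems: A Root Law for the Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing few actuators under a bound on the control effort is NP-hard, and in the worst case its optimum cannot be approximated within a sublogarithmic factor unless P = NP. We study this problem after every entry of an arbitrary $n\times n$ state matrix receives Gaussian noise of inverse-polynomial size. The norm of the matrix, the horizon $T$ and $1/T$ are polynomially bounded, and stability is not assumed. We prove that, with high probability and simultaneously for all actuator sets, each eigenvalue of the controllability Gramian of $r$ actuators equals, up to a polynomial factor, the $r$-th root of the corresponding eigenvalue for one actuator over the horizon $rT$. Consequently, when the permitted energy is superpolynomial, every set of $\lceil(1+o(1))r^\star\rceil$ nodes meets the bound, where $r^\star$ is the minimum. This holds for the volumetric, average and worst-case energies. For systems with an inverse-polynomial stability margin, we also obtain formulas for these energies in terms of the poles.

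## I. Introduction

The energy needed to steer a large network from a few of its nodes is often exponential in the size of the network. A designer therefore wants to know how many actuators a given energy budget requires, and where to put them.

Olshevsky [2] proved that the least number of actuators giving controllability is NP-hard to approximate within some constant multiple of $\log n$. Tzoumas, Rahimian, Pappas and Jadbabaie [1] added a lower bound on the volume reachable with unit energy. Using supermodularity (see also [3]), they obtained an $O(\log n)$ approximation for a range of parameters. The average energy is not supermodular [4], so their method does not extend to it. A recent survey is [5].

In this paper, we analyze these problems in the smoothed model of Spielman and Teng [6]. An arbitrary matrix of polynomial norm receives entrywise Gaussian noise of size at least $n^{-c}$, and the horizon satisfies $n^{-c}\le T\le n^c$. Let $W_\Delta(T)$ be the Gramian of the actuator set $\Delta$, and let $\lambda_m$ denote the $m$-th largest eigenvalue. We prove that, with high probability,

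$$
\lambda_m\big(W_\Delta(T)\big)=n^{\pm O(1)}\,\lambda_m\big(W_{\{1\}}(rT)\big)^{1/r},\qquad r=|\Delta|, \tag{1}
$$

for every $m$ and all $2^n-1$ nonempty sets $\Delta$ at once. To this accuracy, the right side depends only on $r$, $T$ and the poles.

Thus the number of actuators determines the exponential part of the control effort, and their location affects only a polynomial factor. For superpolynomial energy budgets, actuating nodes in any order until the bound is met uses at most $\lceil(1+o(1))r^\star\rceil$ of them. For bounded norm and unit horizon, it uses at most $r^\star+1$ whenever $r^\star$ is below a constant multiple of $\sqrt{n/\log n}$.

We also prove a converse for every fixed system with polynomially separated poles and polynomially conditioned eigenvectors. For Gramian eigenvalues below one, no $r$-column input matrix of bounded norm improves on the root law by more than a polynomial factor.

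The closest earlier results are of three kinds.

- **Lower bounds on the energy.** These appear in [7], [8] and in the literature on eigenvalue decay for Lyapunov equations [9]–[11]. In particular, [10] estimates this decay through the Cauchy matrix of the poles. They do not show that actuator sets attain the bounds.
- **The exponent $n/r$.** Yan et al. [12] reported from approximations and simulations that the worst-case energy grows exponentially in $n/r$.
- **Random block Krylov matrices.** Least singular value bounds of the form $n^{-O(n/r)}$ are proved in [13]–[15] for symmetric matrices with polynomially separated eigenvalues. These leave a factor in the exponent undetermined.

In comparison, (1) is two-sided, covers every eigenvalue and every actuator set, and allows non-normal and unstable dynamics. Its error in the exponent is an additive $O(\log n)$. The dependence of optimal input design on rank and horizon is also studied in [16].

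Our proof uses the classical description of vector exponentials by Blaschke–Potapov products [17]. It also uses the Ohsawa–Takegoshi theorem [18] in the manner of Demailly [19], and the maximal-volume principle [20]. The main new step is that a Blaschke–Potapov product with random directions has a polynomially bounded condition number away from its zeros. The failure probability is small enough for a union bound over all actuator sets.

Section II gives the model. Section III proves the root law, and Section IV applies it to the placement problems. Section V concludes.

## II. Problem Formulation

*Notation.* We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm of a row or column, and $\|M\|$ for the operator norm. Given a parameter $N\ge2$, $X\lesssim Y$ means $X\le N^CY$ for an absolute constant $C$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. These constants never depend on the number $r$ of inputs.

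### A. Smoothed Actuator Placement Model

Consider $\dot x=Ax+Bu$ on $[0,T]$, with $x\in\mathbb R^n$. An actuator set $\Delta\subseteq[n]$ corresponds to $B=B_\Delta$, whose columns are the coordinate vectors indexed by $\Delta$.

**Assumption 1.** For a constant $c\ge1$,

$$
A=A_0+\sigma G,\qquad \|A_0\|\le n^c,\qquad n^{-c}\le\sigma\le1,\qquad n^{-c}\le T\le n^c .
$$

The real matrix $A_0$ is fixed. The matrix $G$ has density proportional to $\exp(-\|G\|_F^2/2)$, either on all real matrices or, if $A_0$ is symmetric, on the symmetric ones.

The two choices model directed and undirected networks.

### B. Gramians and Related Energy Metrics

Let

$$
W(A,B)=\int_0^T e^{At}BB^{\mathsf T}e^{A^{\mathsf T}t}\,dt,\qquad W_\Delta=W(A,B_\Delta).
$$

Let $z_1,\dots,z_n$ be the eigenvalues of $A$. Define the *pole Gramian* $K_\tau$ by

$$
(K_\tau)_{jk}=\int_0^\tau e^{(z_j+\bar z_k)t}\,dt .
$$

We measure effort by one of the three logarithmic energies

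$$
\mathcal E_{\rm vol}(W)=\tfrac1n\log\det W^{-1},\quad
\mathcal E_{\rm avg}(W)=\log\big(\tfrac1n\operatorname{tr}W^{-1}\big),\quad
\mathcal E_{\max}(W)=\log\|W^{-1}\| .
$$

They are infinite for singular $W$ and non-increasing in the positive semidefinite order. Moreover,

$$
\mathcal E_{\rm vol}\le\mathcal E_{\rm avg}\le\mathcal E_{\max}\le\mathcal E_{\rm avg}+\log n. \tag{2}
$$

### C. Actuator Placement Problems

With $\mathcal E$ any of these metrics, consider

$$
\text{minimize }|\Delta|\quad\text{subject to}\quad\mathcal E(W_\Delta)\le E, \tag{I}
$$

$$
\text{minimize }\mathcal E(W_\Delta)\quad\text{subject to}\quad|\Delta|\le r. \tag{II}
$$

For $\mathcal E_{\rm vol}$, these are the two problems of [1], with the metric divided by $n$.

### D. Regular Matrices and Holomorphic Extension

**Definition 1 (Regularity).** A real $n\times n$ matrix $A$ is *$N$-regular* if $n\le N$, $\|A\|\le N$, $|z_j-z_k|\ge1/N$ for $j\ne k$, and $\|V^{-1}\|\le N$. Here the rows of $V$ are unit left eigenvectors of $A$.

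Regularity is invariant under orthogonal conjugation. We use two known results.

**Fact 1.** Under Assumption 1, there is $C_0=C_0(c)$ such that, for large $n$, $A$ is $n^{C_0}$-regular with probability at least $1-n^{-c}/2$.

After rescaling, this follows from the gap and eigenvector condition number bounds of [21] in the directed case. In the undirected case, it follows from the Minami-type estimate of [22].

**Fact 2 (Ohsawa–Takegoshi [18]).** Let $\psi$ be subharmonic on an open disc of radius $R$, with $\psi(s_0)>-\infty$. There is a holomorphic $h$ on the disc such that $h(s_0)=e^{\psi(s_0)}$ and $\int|h|^2e^{-2\psi}\le CR^2$. The integral is with respect to area, and $C$ is absolute.

## III. The Root Law for the Gramian Spectrum

We first treat an auxiliary model in which $A$ is fixed and the inputs are perturbed. We then transfer the result to Assumption 1.

### A. An Auxiliary Model with Perturbed Inputs

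Until Section III-E, $A$ is $N$-regular, $1/N\le T\le N$, and $B$ is a real $n\times r$ matrix with $1\le r\le n$. We call $B$ *smoothed* if $B=B_0+\delta G'$, where $B_0$ is fixed, $\delta\ge1/N$, and $G'$ has independent standard Gaussian entries.

Choose the rows of $V$ real for real poles and conjugate for conjugate poles. Let $b_j^{\mathsf T}$ be row $j$ of $VB$, so that $|b_j|\le\|B\|$. Then

$$
H=V\,W(A,B)\,V^*
$$

is the Gram matrix of the functions $b_je^{z_jt}$ in $L^2([0,T];\mathbb C^r)$, and $\lambda_m(H)\approx\lambda_m(W(A,B))$. Likewise, $K=K_{rT}$ is the Gram matrix of the functions $e^{z_jt}$ in $L^2[0,rT]$. It is positive definite.

For a Gram matrix $M$ and $k\notin J$, let $d_M(k|J)$ be the distance from the $k$-th vector to the span of those indexed by $J$. These distances determine the eigenvalues, as the next lemma shows. Its proof is in Appendix A.

**Lemma 1.** Let $M$ be an $n\times n$ Gram matrix and $m\in[n]$.

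(a) If $|J|=m$, then $\lambda_m(M)\ge n^{-1}\min_{k\in J}d_M(k|J\setminus k)^2$.

(b) If $|J'|=m-1$, then $\lambda_m(M)\le n\max_{k\notin J'}d_M(k|J')^2$.

(c) If $\lambda_m(M)>0$, there are $J,J'$ for which the minimum in (a) equals the maximum in (b).

Our aim is therefore to prove $d_H(k|J)\approx d_K(k|J)^{1/r}$.

### B. Reduction to Interpolation in a Disc

Put

$$
\rho=16N^4,\qquad \mathbb D=\{s:|s|\le\rho\},\qquad \varphi(s)=\max\{\operatorname{Re}s,0\}.
$$

"Holomorphic on $\mathbb D$" means holomorphic on a neighborhood of it.

**Proposition 1.** Let $1/N\le\tau\le N^2$ and $k\notin J$. For arbitrary vectors $b_j$ of a common dimension, let $d$ be the distance in $L^2[0,\tau]$ from $b_ke^{z_kt}$ to $\operatorname{span}\{b_je^{z_jt}:j\in J\}$. Call a row function $g$ *admissible* if $g(z_j)b_j=0$ for all $j\in J$.

(a) There is an entire admissible $g$ with $|g|\le\sqrt\tau\,e^{\tau\varphi}$ and $g(z_k)b_k=d$.

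(b) If $g$ is admissible and holomorphic on $\mathbb D$, and $|g|\le e^{\tau\varphi}$ there, then $|g(z_k)b_k|\lesssim d$.

*Proof.* Let $y(t)=\sum_{j\in J\cup k}x_jb_je^{z_jt}$, with $x_k=1$, be the residual of the orthogonal projection. Its $L^2$ norm is $d$.

For (a), take $g(s)=d^{-1}\int_0^\tau y(t)^*e^{st}\,dt$, or $g=0$ if $d=0$.

For (b), define, for $a\in\{0,\tau\}$,

$$
R_a(s)=\sum_j\frac{x_jb_je^{z_ja}}{s-z_j}.
$$

On $|s|=\rho$ we have $R_a(s)=\sum_{p\ge0}y^{(p)}(a)s^{-p-1}$. Appendix B gives $|y^{(p)}(a)|\le5N^2(\rho/2)^pd$, so $|R_a|\le d$ on this circle. Also,

$$
Y(s):=\int_0^\tau y(t)e^{-st}\,dt=R_0(s)-e^{-s\tau}R_\tau(s).
$$

By admissibility and the residue theorem,

$$
2\pi i\,g(z_k)b_k=\oint_{|s|=\rho}gR_0\,ds.
$$

On the left semicircle, $|gR_0|\le d$. On the right semicircle, write $gR_0=gY+ge^{-s\tau}R_\tau$. The second term has modulus at most $d$. The first is holomorphic, so its integral can be moved to the imaginary diameter, where $|gY|\le\sqrt\tau\,d$. All these paths have length $O(\rho)$. ∎

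### C. Balanced Blaschke–Potapov Products

Suppose that all $b_j\ne0$, which holds almost surely for smoothed $B$. Define

$$
\beta_j(s)=\frac{\rho(s-z_j)}{\rho^2-\bar z_js},\qquad \beta_J=\prod_{j\in J}\beta_j .
$$

These functions are holomorphic for $|s|<2\rho$. On $\mathbb D$,

$$
|s-z_j|/(2\rho)\le|\beta_j(s)|\le1, \tag{3}
$$

and $|\beta_j|=1$ on $\partial\mathbb D$. Starting from $\Theta_\emptyset=I_r$, and inserting indices in increasing order, set

$$
\Theta_{J\cup j}=(I-uu^*+\beta_juu^*)\,\Theta_J,\qquad
u=\frac{\Theta_J(z_j)b_j}{|\Theta_J(z_j)b_j|}.
$$

Then $\Theta_J$ is contractive on $\mathbb D$ and unitary on $\partial\mathbb D$, and $\det\Theta_J=\beta_J$.

A holomorphic row $g$ is admissible for $J$ if and only if $g\Theta_J^{-1}$ is holomorphic. This follows by induction, because $h(I-uu^*+\beta_j^{-1}uu^*)$ is holomorphic exactly when $h(z_j)u=0$.

Suppose $\Theta'$ is built in another order. Then $\Theta'\Theta_J^{-1}$ and its inverse are holomorphic, and they are unitary on $\partial\mathbb D$. By the maximum principle both are contractions, hence unitary, throughout $\mathbb D$. So norms may be computed in any order. In particular,

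$$
\|\Theta_J(s)\|\le\|\Theta_{J'}(s)\|\qquad(J'\subseteq J,\ s\in\mathbb D). \tag{4}
$$

Let $\langle j\rangle$ consist of $j$ and the index of $\bar z_j$. For $j\in J$, define

$$
M_{J,j}=\Theta_{J\setminus\langle j\rangle}(z_j),\qquad
S_{J,j}=\operatorname{Res}_{s=z_j}\Theta_J^{-1}(s).
$$

Inserting $j$ last, and using $|\beta_j'(z_j)|\ge1/\rho$, gives

$$
\|S_{J,j}\|\le\frac{\rho\,|b_j|}{|\Theta_{J\setminus j}(z_j)b_j|}
\le\frac{2\rho^2N\,|b_j|}{|M_{J,j}b_j|}. \tag{5}
$$

The second inequality applies (3) to the factor of the conjugate pole, if it is present.

**Lemma 2.** Let $B$ be smoothed, $\eta=N^{-10}$ and $\gamma=N^{-13}$. Condition on all $b_i$ with $i\notin\langle j\rangle$. For every invertible $M\in\mathbb C^{r\times r}$ determined by them,

$$
\Pr\big(|Mb_j|\le\gamma\|M\|\big)\le2\eta,\qquad
\Pr\big(|Mb_j|\le\gamma|\det M|^{1/r}\big)\le\eta^r .
$$

*Proof.* Replace each conjugate pair of rows of $V$ by its real and imaginary parts. The resulting real matrix has least singular value at least $1/(\sqrt2N)$. The columns of $B$ are independent and have covariance $\delta^2I$. Hence, after also conditioning on $\operatorname{Im}b_j$, the vector $\xi=\operatorname{Re}b_j$ is Gaussian with covariance $v^2I_r$, where $v\ge1/(2N^2)$. Thus $\gamma\le\eta v$.

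Write $|Mb_j|=|\tilde M\xi+w|$, where $\tilde M$ stacks $\operatorname{Re}M$ and $\operatorname{Im}M$, and $w$ is fixed. The matrix $\tilde M^{\mathsf T}\tilde M$ is the average of $M^*M$ and its conjugate. Therefore $\|\tilde M\|\ge\|M\|/\sqrt2$. By concavity of $\log\det$, also $\det(\tilde M^{\mathsf T}\tilde M)\ge|\det M|^2$.

Projecting onto the top left singular vector of $\tilde M$ proves the first bound. The second event confines $\xi$ to an ellipsoid of volume at most $(2\gamma)^r$, and the density of $\xi$ is at most $(2\pi v^2)^{-r/2}$. ∎

Let $a_0=1/(40N^2)$. Let $\Omega_J$ be $\mathbb D$ with the open discs of radius $a_0$ about $z_j$, $j\in J$, removed. It contains every $z_k$ with $k\notin J$.

**Proposition 2 (Balance).** Let $B$ be smoothed, and fix $J\subseteq[n]$. Outside an event of probability $(4n\eta)^r$, the following holds whenever $\|B\|\le N$. All $|b_j|\approx1$, and on $\Omega_J$

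$$
\|\Theta_J\|\lesssim|\beta_J|^{1/r},\qquad
\|\Theta_J^{-1}\|\lesssim|\beta_J|^{-1/r}. \tag{6}
$$

*Proof.* Lemma 2 with $M=I$ gives $|b_j|>\gamma$ for all $j$, except with probability $n\eta^r$.

*The first inequality.* Call $j\in J'$ *bad for $J'$* if $|M_{J',j}b_j|\le\gamma\|M_{J',j}\|$. Start from $J_0=J$. While $J_{i-1}$ has a bad index $j_i$, set $J_i=J_{i-1}\setminus\langle j_i\rangle$.

Fix a possible sequence $j_1,\dots,j_r$. The events that $j_2,\dots,j_r$ are bad at their turns involve no $b_i$ with $i\in\langle j_1\rangle$. Conditioning on all other vectors, the event for $j_1$ has probability at most $2\eta$. Repeating this argument bounds the probability of the sequence by $(2\eta)^r$. Hence, except with probability $(2n\eta)^r$, the process stops at a set $J'$ with no bad index and $|J\setminus J'|\le2r$.

Consider the tensor product

$$
\Psi=\Theta_{J'}\otimes\Theta_{J'}^{-1}.
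$$

Its norm is the condition number of $\Theta_{J'}$, which is one on $\partial\mathbb D$. Its poles in $\mathbb D$ are simple and lie among the $z_j$, $j\in J'$. By (4) and (5), its residues have norm

$$
\|\Theta_{J'}(z_j)\|\,\|S_{J',j}\|
\lesssim\frac{\|M_{J',j}\|}{|M_{J',j}b_j|}\lesssim1 .
$$

Subtracting the principal parts and applying the maximum principle gives $\|\Psi\|\lesssim1$ on $\Omega_J$. The least singular value of $\Theta_{J'}$ is at most $|\beta_{J'}|^{1/r}$. So, by (3) and (4), on $\Omega_J$,

$$
\|\Theta_J\|\le\|\Theta_{J'}\|\lesssim|\beta_{J'}|^{1/r}
\le(2\rho/a_0)^2|\beta_J|^{1/r}.
$$

*The second inequality.* By (5) and the determinant bound in Lemma 2, except with probability $n\eta^r$,

$$
\|S_{J,j}\|\lesssim|\beta_{J\setminus\langle j\rangle}(z_j)|^{-1/r}
\qquad\text{for all }j\in J. \tag{7}
$$

Let $\mu$ be the maximum of $\|\Theta_J^{-1}\|\,|\beta_J|^{1/r}$ on $\Omega_J$. The logarithm of this function is subharmonic and vanishes on $\partial\mathbb D$. If $\mu>1$, the maximum is therefore attained at some $s_0$ with $|s_0-z_j|=a_0$ and $j\in J$.

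On $|s-z_j|\le4a_0$, the logarithmic derivatives of $\beta_J(s)/(s-z_j)$ and of $\beta_{J\setminus\langle j\rangle}(s)$ have modulus at most $3N^2$. The modulus of each function thus varies by a factor of at most $e^{0.6}<2$. It follows that

$$
|\beta_J(s_0)|\le2|\beta_{J\setminus\langle j\rangle}(z_j)|,
\qquad
|\beta_J(s)|\ge2|\beta_J(s_0)|\quad\text{for }|s-z_j|=4a_0 .
$$

This larger circle lies in $\Omega_J$. Apply the maximum principle inside it to $\Theta_J^{-1}-S_{J,j}/(s-z_j)$. We obtain

$$
\mu\le2^{-1/r}\mu+\frac2{a_0}\|S_{J,j}\|\,|\beta_J(s_0)|^{1/r}.
$$

The last term is $\lesssim1$ by (7). Since $1-2^{-1/r}\ge1/(2r)$, we conclude that $\mu\lesssim1$.

The exceptional probabilities sum to at most $(4n\eta)^r$. ∎

### D. The Root Law for Input Matrices

**Proposition 3.** If the conclusion of Proposition 2 holds for $J$, then

$$
d_H(k|J)\approx d_K(k|J)^{1/r}\qquad\text{for every }k\notin J.
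$$

*Proof.* We drop $k$ and $J$ from the notation where possible. The function $T\varphi$ varies by less than one on each removed disc. So, for a holomorphic function, a bound by a multiple of $e^{pT\varphi}$ on $\Omega_J$ extends to $\mathbb D$ at the cost of a factor $e^p$. We use this with $p=r$ and $p=1$.

*Upper bound.* Take $g$ from Proposition 1(a) for $H$. The row $h=g\Theta^{-1}$ is holomorphic on $\mathbb D$. Let $h_1$ be an entry of $h$ with the largest modulus at $z_k$, and put

$$
f=h_1^r\beta .
$$

This scalar function vanishes at $z_j$ for $j\in J$. By (6), $|f|^{1/r}\lesssim e^{T\varphi}$ on $\Omega_J$, and hence on $\mathbb D$. Proposition 1(b), in the scalar case with horizon $rT$, gives $|f(z_k)|^{1/r}\lesssim d_K^{1/r}$. On the other hand,

$$
d_H=h(z_k)\Theta(z_k)b_k\lesssim|h_1(z_k)|\,|\beta(z_k)|^{1/r}=|f(z_k)|^{1/r}.
$$

*Lower bound.* Now take the scalar function $f$ from Proposition 1(a) for $K$. It satisfies $|f|\le Ne^{rT\varphi}$ and $f(z_k)=d_K>0$. The function

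$$
\psi=\tfrac1r\log|f/\beta|
$$

is subharmonic on $|s|<2\rho$. Fact 2 provides a scalar holomorphic $h$ there with

$$
|h(z_k)|\,|\beta(z_k)|^{1/r}=d_K^{1/r},\qquad
\int_{|s|<2\rho}|h|^2|\beta|^{2/r}e^{-2T\varphi}\lesssim1 .
$$

Since $|h|^2|\beta|^{2/r}$ is subharmonic, averaging over discs of radius $1/N$ gives $|h|\,|\beta|^{1/r}\lesssim e^{T\varphi}$ on $\mathbb D$.

Let $w$ be the unit vector along $\Theta(z_k)b_k$, and put $g=h\,w^*\Theta$. This row is admissible. By (6), $|g|\lesssim e^{T\varphi}$ on $\Omega_J$, and hence on $\mathbb D$. Proposition 1(b) and (6) yield

$$
d_H\gtrsim|h(z_k)|\,|\Theta(z_k)b_k|
\gtrsim|h(z_k)|\,|\beta(z_k)|^{1/r}=d_K^{1/r}. \qquad∎
$$

**Theorem 1 (Root Law for Input Matrices).** Let $A$ be $N$-regular, $1/N\le T\le N$, and $1\le r\le n$.

(a) Let $B$ be smoothed. Outside an event of probability $N^{-4r}$, if $\|B\|\le N$, then

$$
\lambda_m(W(A,B))\approx\lambda_m(K_{rT})^{1/r}\qquad\text{for all }m\in[n].
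$$

(b) Every real $n\times r$ matrix $B$ with $\|B\|\le N$ satisfies

$$
\min\{1,\lambda_m(W(A,B))\}\lesssim\lambda_m(K_{rT})^{1/r}\qquad\text{for all }m\in[n].
$$

*Proof.* (a) For each $m$, choose $J,J'$ by Lemma 1(c) for $K$, and call the common value $\omega^2$. Then $\lambda_m(K)\approx\omega^2$. These sets do not depend on $B$.

Apply Propositions 2 and 3 to $J'$ and to each $J\setminus k$ with $k\in J$. Parts (a) and (b) of Lemma 1, applied to $H$, give $\lambda_m(H)\approx\omega^{2/r}$. Over all $m$ we use at most $2n^2$ sets. The failure probability is therefore at most $2n^2(4n\eta)^r\le N^{-4r}$.

(b) We may assume $\lambda_m(H)>0$. Choose $J$ by Lemma 1(c) for $H$, and put $\theta=\min\{1,(\lambda_m(H)/n)^{1/2}\}$. Then $d_H(j|J\setminus j)\ge\theta$ for all $j\in J$. Proposition 1(a) gives rows $g_j$ such that

$$
g_j(z_j)b_j=1,\qquad g_j(z_i)b_i=0\quad(i\in J\setminus j),\qquad
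|g_j|\le\sqrt T\,e^{T\varphi}/\theta .
$$

For $k\in J$, define

$$
F(s)=I_r-\sum_{j\in J\setminus k}\frac{s-z_k}{z_j-z_k}\,b_jg_j(s).
$$

We have $F(z_k)=I$, $F(z_j)b_j=0$ for $j\in J\setminus k$, and $\|F\|\lesssim e^{T\varphi}/\theta$ on $\mathbb D$. Proposition 1(b), applied to $\det F$ with horizon $rT$, gives $d_K(k|J\setminus k)^{1/r}\gtrsim\theta$. Lemma 1(a) completes the proof. ∎

### E. The Root Law for Actuator Sets

A very small rotation of the coordinates barely changes the distribution of $A$. This lets us move the randomness from $A$ to $B$.

**Theorem 2 (Root Law for All Actuator Sets).** Under Assumption 1, there is $C=C(c)$ such that, for large $n$, with probability at least $1-n^{-c}$,

$$
n^{-C}\le\frac{\lambda_m(W_\Delta)}{\lambda_m(K_{|\Delta|T})^{1/|\Delta|}}\le n^{C} \tag{8}
$$

for every nonempty $\Delta\subseteq[n]$ and every $m\in[n]$.

*Proof.* Take $N_0=n^{C_0}$ from Fact 1, and set

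$$
\epsilon=\frac1{2n^{3c+1}N_0},\qquad \delta=\frac{\epsilon}{4n},\qquad N=\frac1\delta .
$$

Let $p$ be the density of $A$. If $X$ is $N_0$-regular and $Q$ is orthogonal with $\|Q-I\|\le\epsilon$, then

$$
\left|\log\frac{p(QXQ^{\mathsf T})}{p(X)}\right|
=\frac{|\langle QXQ^{\mathsf T}-X,A_0\rangle_F|}{\sigma^2}
\le\frac{2\epsilon N_0n^{c+1}}{\sigma^2}\le1. \tag{9}
$$

Let $N^{C_1}$ be the factor in Theorem 1(a). Fix $\Delta$ with $|\Delta|=r$. Let $\mathcal F$ be the set of $N_0$-regular matrices for which the ratio in (8) lies outside $[(4N^{C_1})^{-1},4N^{C_1}]$ for some $m$.

Draw $B=B_\Delta+\delta G'$ independently of $A$. With probability at least $3/4$ we have $\|G'\|_F\le2n$, and then $\|B-B_\Delta\|\le\epsilon/2$. Fix such a $B$.

The principal angles between the ranges of $B_\Delta$ and $B$ have sines at most $\epsilon/2$. Rotating through these angles gives an orthogonal $Q$ with $\|Q-I\|\le\epsilon$ and $B=QB_\Delta S$, where $S$ has singular values in $[1/2,2]$. Therefore

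$$
\tfrac14\,Q^{\mathsf T}W(A,B)Q\preceq W(Q^{\mathsf T}AQ,B_\Delta)\preceq4\,Q^{\mathsf T}W(A,B)Q .
$$

Conjugation preserves regularity and the poles. So if $Q^{\mathsf T}AQ\in\mathcal F$, then $A$ is $N$-regular and $(A,B)$ violates the conclusion of Theorem 1(a).

Conjugation also preserves Lebesgue measure in both models. By (9),

$$
\Pr(Q^{\mathsf T}AQ\in\mathcal F)\ge e^{-1}\Pr(A\in\mathcal F).
$$

Averaging over $B$ and using Theorem 1(a), we get $\Pr(A\in\mathcal F)\le4N^{-4r}$. The sum over all $\Delta$ is at most $\sum_{r\ge1}4n^rN^{-4r}\le n^{-c}/2$. Fact 1 bounds the remaining failure probability. ∎

Applying the theorem, with a larger $c$, to $\Delta=\{1\}$ at the horizons $T,2T,\dots,nT$ gives the form (1).

## IV. Minimal and Cardinality-Constrained Actuator Sets

### A. Approximation Guarantees for Problems (I) and (II)

Put $L=(C+2)\log n$, with $C$ from Theorem 2. By (2) and (8), each of the three metrics satisfies

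$$
\left|\mathcal E(W_\Delta)-\tfrac1r\,\mathcal E(K_{rT})\right|\le L,\qquad r=|\Delta|. \tag{10}
$$

**Corollary 1 (Approximation Efficiency of Arbitrary Placement).** On the event of Theorem 2, the following hold for each metric and for all $r$ and $E$.

(a) Every set of $r$ nodes attains the value of Problem (II) within an additive $2L$.

(b) Suppose that Problem (I) is feasible, with optimum $r^\star$, and that $E\ge2L$. Then every set of at least $(1+4L/E)\,r^\star$ nodes is feasible.

(c) Suppose that $T=1$, $\|A\|\le D$ for a constant $D\ge1$, and $n$ is large in terms of $D$. If Problem (I) has optimum $r^\star\le n/(16L)$, then every set of at least $r^\star+32L(r^\star)^2/n$ nodes is feasible.

*Proof.* Part (a) follows from (10) and monotonicity in $\Delta$.

For (b), note that $\mathcal E(K_\tau)$ is non-increasing in $\tau$. If $|\Delta|=r\ge r^\star$, two applications of (10) give

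$$
\mathcal E(W_\Delta)\le\frac{r^\star}{r}(E+L)+L .
$$

This is at most $E$ when $r/r^\star\ge(E+L)/(E-L)$. The latter ratio is at most $1+4L/E$.

For (c), let $\Delta^\star$ be optimal and $j=\lfloor n/(2r^\star)\rfloor$. For large $n$, $j\ge e^2D$. The orthogonal complement of the columns of $A^iB_{\Delta^\star}$, $0\le i<j$, has dimension at least $n/2$. Its unit vectors satisfy

$$
|B_{\Delta^\star}^{\mathsf T}e^{A^{\mathsf T}t}x|\le e^DD^j/j!\le e^{D-j},\qquad0\le t\le1 .
$$

Hence at least $n/2$ eigenvalues of $W_{\Delta^\star}$ are at most $e^{2D-2j}$, and all are at most $e^{2D}$. By (2),

$$
E\ge j-2D\ge n/(8r^\star)\ge2L .
$$

Now apply (b). ∎

One may therefore fix any ordering of the nodes and find its shortest feasible prefix by bisection, using $O(\log n)$ evaluations of the metric. The result meets the energy bound exactly. Under (b), its size is at most $\lceil(1+4L/E)r^\star\rceil$. Under (c), its size is at most $r^\star+1$ whenever $r^\star\le\sqrt{n/(32L)}$.

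### B. Closed Forms for Stable Systems

For a stable system, define

$$
U_k=\sum_{j\ne k}\log\left|\frac{z_k+\bar z_j}{z_k-z_j}\right|\ge0 .
$$

**Corollary 2 (Infinite Horizon).** Let $A$ be as in Assumption 1, and let $n$ be large. Outside an event of probability $n^{-c}$, the following holds whenever all $\operatorname{Re}z_j\le-n^{-c}$. For every nonempty $\Delta$, the infinite-horizon Gramian satisfies

$$
\mathcal E_{\rm vol}(W_\Delta)=\frac1{n|\Delta|}\sum_kU_k+O(\log n),\qquad
\mathcal E_{\max}(W_\Delta)=\frac2{|\Delta|}\max_kU_k+O(\log n).
$$

The second formula also holds for $\mathcal E_{\rm avg}$. The implied constants depend only on $c$.

*Proof.* By Fact 1, we may assume that $A$ is $N$-regular, where $N\ge n^c$ is polynomial in $n$. Apply Proposition 1(b) in the scalar case, with $\tau=1$ and $g=\beta_{[n]\setminus k}$. Together with (3), it shows that every $y=\sum_jx_je^{z_jt}$ satisfies $|x_k|\le N^{O(n)}\|y\|_{L^2[0,1]}$.

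Each mode decays at rate at least $1/N$. So there is $T_0=N^{O(1)}$ such that $\int_{T_0}^\infty|y|^2\le\int_0^1|y|^2$ for all such $y$. At horizons of at least $T_0$, both $W_\Delta$ and $K_\tau$ are thus within a factor of two of their limits, in the semidefinite order. Theorem 2 at horizon $T_0$, with a larger $c$, gives

$$
\lambda_m(W_\Delta)=n^{\pm O(1)}\lambda_m(K_\infty)^{1/|\Delta|}.
$$

Finally, $(K_\infty)_{jk}=-1/(z_j+\bar z_k)$. Cauchy's determinant formula yields

$$
\det K_\infty^{-1}=\prod_k2|\operatorname{Re}z_k|\,e^{U_k},\qquad
(K_\infty^{-1})_{kk}=2|\operatorname{Re}z_k|\,e^{2U_k}.
$$

The formulas follow from these identities and (2). ∎

When $E/\log n\to\infty$, the optimum of a feasible Problem (I) can thus be read from the poles. Up to rounding and a factor $1+o(1)$, it is $\sum_kU_k/(nE)$ for the volume, and $2\max_kU_k/E$ for the other two metrics.

## V. Concluding Remarks

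Under Assumption 1, the Gramian spectrum of every actuator set is determined, up to a polynomial factor, by its cardinality, the horizon and the poles. Minimal actuator placement with a superpolynomial energy budget is then solved asymptotically, up to rounding, by arbitrary placement.

The result has three limits. It concerns eigenvalues, so the cost of reaching one prescribed target may still depend on the placement. It gives no approximation guarantee for Problem (I) when $E<2L$. It also needs noise in all entries: if noise preserves a disconnected topology, a set confined to one component remains uncontrollable. It is open which topologies admit a root law, for well-chosen sets, when only the existing edges are perturbed.

## Appendix

### A. Proof of Lemma 1

For (a), interlacing gives $\lambda_m(M)\ge\lambda_m(M_J)$, where $M_J$ is the principal submatrix. If $M_J$ is singular, the claim is trivial. Otherwise, use

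$$
\lambda_m(M_J)^{-1}\le\operatorname{tr}M_J^{-1}=\sum_{k\in J}d_M(k|J\setminus k)^{-2}.
$$

For (b), project all $n$ vectors onto the span of those in $J'$. This is an approximation of rank at most $m-1$. Hence $\lambda_m(M)\le\sum_{k\notin J'}d_M(k|J')^2$.

For (c), let $J$ maximize $\det M_J$ among sets of size $m$. Let $k_0$ attain the minimum in (a), and put $J'=J\setminus k_0$. Since $\det M_{J'\cup k}=\det M_{J'}\cdot d_M(k|J')^2$, the index $k_0$ also attains the maximum in (b). ∎

### B. Derivatives of Exponential Sums

Inequalities of the following kind are classical; see [23]. We prove the form that we need.

**Lemma 3.** Let $y(t)=\sum_{j=1}^nx_je^{z_jt}$ have vector coefficients, with $n\le N$ and $|z_j|\le N$. On any interval $I$ of length $N^{-2}$,

$$
\sup_I|y^{(p)}|\le5N^2(8N^4)^p\,\|y\|_{L^2(I)}\qquad(p\ge0).
$$

*Proof.* Rescale $I$ to $[0,1]$. We obtain an exponential sum $Y$ whose exponents satisfy $\sum_j|\mu_j|\le1$. Let $\mathcal I$ denote integration from zero. The function

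$$
q=\prod_j(1-\mu_j\mathcal I)\,Y
$$

is a polynomial of degree less than $n$, because $q^{(n)}=\prod_j(\frac d{dt}-\mu_j)Y=0$.

Now $q-Y=\sum_{k\ge1}c_k\mathcal I^kY$, with $\sum_k|c_k|\le e-1<2$. Therefore

$$
\|q-Y\|_\infty\le2\|Y\|_2,\qquad \|(q-Y)'\|_\infty\le2\|Y\|_\infty .
$$

The Legendre expansion gives $\|q\|_\infty\le n\|q\|_2$, and Markov's inequality gives $\|q'\|_\infty\le2n^2\|q\|_\infty$. Hence

$$
\|Y\|_\infty\le5n\|Y\|_2,\qquad\|Y'\|_\infty\le8n^2\|Y\|_\infty .
$$

The derivatives of $Y$ have the same exponents, so the second inequality can be iterated. Undoing the rescaling proves the lemma. ∎

## References

[1] V. Tzoumas, M. A. Rahimian, G. J. Pappas, and A. Jadbabaie, "Minimal actuator placement with bounds on control effort," *IEEE Trans. Control Netw. Syst.*, vol. 3, 2016; arXiv:1409.3289.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

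[3] T. H. Summers, F. L. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," *IEEE Trans. Control Netw. Syst.*, vol. 3, 2016.

[4] A. Olshevsky, "On (non)supermodularity of average control energy," arXiv:1609.08706.

[5] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[6] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[7] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[8] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205.

[9] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Systems Control Lett.*, vol. 40, 2000.

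[10] A. C. Antoulas, D. C. Sorensen, and Y. Zhou, "On the decay rate of Hankel singular values and related issues," *Systems Control Lett.*, vol. 46, 2002.

[11] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[12] G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, and A.-L. Barabási, "Spectrum of controlling and observing complex networks," *Nature Physics*, vol. 11, 2015.

[13] R. Peng and S. Vempala, "Solving sparse linear systems faster than matrix multiplication," *Proc. SODA*, 2021.

[14] Z. Nie, "Matrix anti-concentration inequalities with applications," *Proc. STOC*, 2022.

[15] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, "Does block size matter in randomized block Krylov low-rank approximation?" preprint, 2025.

[16] E. Trélat and E. Zuazua, "Optimal actuator design across ranks and control horizons," arXiv:2609.37081.

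[17] S. A. Avdonin and S. A. Ivanov, *Families of Exponentials*. Cambridge University Press, 1995.

[18] T. Ohsawa and K. Takegoshi, "On the extension of $L^2$ holomorphic functions," *Math. Z.*, vol. 195, 1987.

[19] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.*, vol. 1, 1992.

[20] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[21] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 60, 2024.

[22] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, "Matrix regularizing effects of Gaussian perturbations," *Commun. Contemp. Math.*, vol. 19, 2017.

[23] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017.
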